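# Exact Minimum-Time Simultaneous Arrival for Distributed Curvature-Constrained Robots: A Sharp Threshold under Known Communication Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with constant speed and bounded curvature cannot stop while its team negotiates an arrival time, and its motion during the negotiation may destroy the best choice. This paper determines when that loss can be avoided. We consider heterogeneous robots in $\mathbb R^n$, $n\ge2$, without obstacles, collision constraints or disturbances. Each robot knows a bound on the time that information from the team needs to reach it. We give a distributed switching law that achieves simultaneous arrival from every initial state. Its arrival time equals the centralized optimum whenever that optimum is at least an explicit threshold. The threshold is the largest, over the robots, of the latency plus a notice period, and the notice period never exceeds the duration of half a turn. If the latency bounds are tight, no deterministic distributed law has a smaller threshold. With instantaneous links on a connected graph, a single-scalar protocol attains the optimum from every initial state.

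## I. Introduction

In the simultaneous arrival problem, several robots must reach prescribed targets at one instant, and none may arrive earlier. For fixed-wing aircraft and similar vehicles, the speed is constant and the turning rate is bounded, so timing can be adjusted only through the shape of the path. In a distributed team, the common arrival time must also be found by exchanging messages.

Related work falls into two groups. The first concerns the lengths of curvature-bounded paths. Shortest paths to a point and the planar reachable set are classical [2], [3], and spatial reachability is studied in [4]. Elongation strategies appear in [5]. Ding, Xin and Chen [6] showed that for certain nearby targets a whole interval of lengths is unattainable. Chen, Wang and Lu [7] treated prescribed terminal headings and applied the result to centralized minimum-time formation. Choosing a team arrival time from the vehicles' feasible sets goes back at least to [8].

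The second group concerns coordination. Tran, Casbeer and Milutinović [9] build simultaneous arrival from single-agent optimal controllers, and [10], [11] use max-consensus on times-to-go. The recent vector-field method [12] runs its max-consensus before the mission and imposes no turning-rate limit. For first-order agents, the rendezvous laws of [13] approach the centralized optimum as the input bound tends to zero.

The closest work is that of Xiao, Lu, Yao, Liu and Wang [1], who run max-consensus on the individual minimum times $T_i$ of planar robots. Their main result [1, Theorem 3] asserts optimal arrival at $T_{\max}=\max_iT_i$. It assumes undelayed information, infinite gain, and an inequality in which $T_{\max}$ dominates a sum over all other robots.

Two questions remain. First, $T_{\max}$ may lie in another robot's unattainable interval, even under the inequality of [1] (Example 1), so the true optimum can be larger. Second, messages take time, and each robot must move before it knows whether it should hurry or wait. It is therefore unclear when a distributed team can match a centralized planner exactly.

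**Contributions:** Let $t^*$ be the centralized optimum. Let $\bar\omega_i$ be the turning-rate bound of robot $i$, and let $\tau_i>0$ be its known latency bound. We construct an explicit function $c$ with values in $[2\sqrt2,\pi]$ and set
$$H=\max_i\Big(\tau_i+\frac{c(\bar\omega_i\tau_i)}{\bar\omega_i}\Big).\tag{1}$$
The following results hold for the disturbance-free model in every dimension $n\ge2$.

1) One distributed law achieves simultaneous arrival from all initial states, and arrives exactly at $t^*$ whenever $t^*\ge H$ (Theorem 3).
2) If the latencies are tight, no deterministic distributed law has this property with a smaller threshold, whatever its memory and message size (Theorem 3).
3) The messages are in general finite lists of intervals. A single scalar suffices if also $t^*\ge(\pi+\arccos\frac13)/\min_i\bar\omega_i$. We also obtain the best possible threshold on $T_{\max}$ for arrival at $T_{\max}$ under tight latencies (Corollary 1).
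4) With instantaneous links on a connected graph, a single-scalar law arrives at $t^*$ from every initial state, so the inequality of [1] is not needed (Theorem 4).

**Notations:** Vectors are bold, and $\mathbb Z_1^N=\{1,\dots,N\}$. We write
$$\omega_{\min}=\min_i\bar\omega_i,\qquad \lambda=2\pi+\arccos\tfrac{23}{27},\qquad \mu=\pi+\arccos\tfrac13,\qquad \eta(x)=x-\arctan x.$$
Differential relations along trajectories hold almost everywhere.

**Graphs:** Links may be directed, time-varying and delayed, on a schedule that does not depend on the robots' states. A *chain* from $j$ to $i$ is a sequence of possible transmissions leading from $j$ to $i$. It starts at a time $t\ge0$, and each transmission is sent no earlier than the previous one is received. For a fixed undirected graph, $\mathcal N_i$ is the set of neighbors of $i$.

## II. Preliminaries and Problem Formulation

There are $N\ge2$ robots in $\mathbb R^n$. Robot $i$ has position $\boldsymbol p_i$, unit heading $\boldsymbol e_i$ and constant speed $v_i>0$, and obeys
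$$\dot{\boldsymbol p}_i=v_i\boldsymbol e_i,\qquad \dot{\boldsymbol e}_i=\boldsymbol\omega_i,\qquad \boldsymbol\omega_i\perp\boldsymbol e_i,\qquad \|\boldsymbol\omega_i\|\le\bar\omega_i,\tag{2}$$
with a measurable input. Its minimum turning radius is $\rho_i=v_i/\bar\omega_i$, and its target is a fixed point $\boldsymbol p_i^d\ne\boldsymbol p_i(0)$. For $n=2$ this is the model of [1].

**Problem 1.** Find inputs satisfying (2), and a time $t_f$, such that:

1) (**Simultaneous Arrival**) $\boldsymbol p_i(t_f)=\boldsymbol p_i^d$ for all $i\in\mathbb Z_1^N$.
2) (**No Premature Arrival**) $\boldsymbol p_i(t)\ne\boldsymbol p_i^d$ for all $i\in\mathbb Z_1^N$ and $0\le t<t_f$.

**Definition 1** (Optimal Arrival Time). Let $\mathcal T_i$ be the set of times at which robot $i$ can reach its target for the first time. Put $T_i=\min\mathcal T_i$ and $\mathcal T=\bigcap_i\mathcal T_i$. The *optimal arrival time* is $t^*=\min\mathcal T$.

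These minima exist by Theorem 1 below. The number $T_i$ is the initial virtual time of [1], and $t^*\ge T_{\max}$.

A *distributed law* is a deterministic rule by which each robot computes its input and messages from the elapsed time, its own state history and the messages it has received.

**Assumption 1.** Robot $i$ knows a number $\tau_i>0$ such that a chain from every other robot reaches it by time $\tau_i$.

The latencies are called *tight* if, in addition, for each $i$ there is a robot $j\ne i$ from which no chain reaches $i$ before $\tau_i$. Under any distributed law, the motion of $i$ on $[0,\tau_i]$ is then independent of the initial state of $j$.

*Remark 1:* On a connected undirected graph with delay $\Delta$ per link, tight latencies are $\tau_i=\Delta\max_j\operatorname{dist}(i,j)$. Tightness is used only for the lower bounds, which remain valid if every robot knows the network and all vehicle parameters.

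## III. Latency-Aware Simultaneous Arrival Control

We first describe the arrival times available to one robot. We then construct the threshold and the control law, and finally prove optimality. For a single robot we drop the index, and measure length in units of $\rho$ and time in units of $1/\bar\omega$.

### A. Attainable Arrival Times

Write $\boldsymbol p^d-\boldsymbol p=X\boldsymbol e+Y\boldsymbol\nu$, where $Y\ge0$ and $\boldsymbol\nu\perp\boldsymbol e$ is a unit vector. Then $\boldsymbol z=(X,Y)$ is locally Lipschitz in time and satisfies
$$\dot X=-1+uY,\qquad \dot Y=-uX,\qquad |u|\le1.\tag{3}$$
Indeed, where $Y>0$, take $u=\boldsymbol\omega^\top\boldsymbol\nu$ and use $\frac{d}{dt}(X^2+Y^2)=-2X$. At almost every time with $Y=0$ we have $\dot Y=0$, and we take $u=0$. Conversely, each solution of (3) with $Y\ge0$ is realized by turning at rate $u$ in a plane that contains the heading and the target.

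It therefore suffices, in every dimension, to study (3) on $\mathcal Z=\{Y\ge0\}\setminus\{\boldsymbol0\}$. All regions below are subsets of $\mathcal Z$. Let $F(\boldsymbol z)$ be the set of attainable first-arrival times from $\boldsymbol z$, and let $T(\boldsymbol z)$ be its minimum. By optimality, $t+T(\boldsymbol z(t))$ is nondecreasing along every trajectory in $\mathcal Z$.

Let $\sigma$ and $s$ be the distances from $\boldsymbol z$ to the turning centers $(0,1)$ and $(0,-1)$. Put
$$(X,Y+1)=s(\sin\psi,\cos\psi),\qquad m=\sqrt{s^2-1}.$$
On $\mathcal Z$ we have $s>1$, $|\psi|\le\arctan m$ and $s^2=\sigma^2+4Y$. From (3),
$$\dot s=-(1+u)\sin\psi,\qquad \dot\psi=-1+(1+u)\Big(1-\frac{\cos\psi}{s}\Big),\qquad \frac{d\sigma^2}{dt}=-2(1-u)X.\tag{4}$$

For a parameter $b\in[0,1)$, put $R=\sqrt{1+b^2}$. For $1<s\le2+R$, the triangle with sides $2,s,R$ has the angles
$$\delta_b=\arccos\frac{4+s^2-R^2}{4s},\qquad \beta_b=\arccos\frac{4+R^2-s^2}{4R}$$
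opposite to $R$ and $s$, respectively.

**Definition 2** (Workspace Partitioning). Set
$$\begin{aligned}
\mathcal D_b&=\{\sigma<R\}=\{s<2+R,\ |\psi|<\delta_b\},\\
\Omega_b&=\mathcal D_b\cup\{X>0,\ s<2+R\}=\{s<2+R,\ \psi>-\delta_b\},\\
\Sigma_b&=\{\sigma=R,\ X\le0\}=\{s\le2+R,\ \psi=-\delta_b\}.
\end{aligned}$$
The open *turning disk* is $\mathcal D=\mathcal D_0$. The *gap region* is
$$\mathcal B=\Omega_0\setminus\mathcal D=\{X>0,\ s<3\}\setminus\mathcal D=\{s<3,\ \psi\ge\delta_0\}.$$
Its closure in $\mathcal Z$ is $\bar{\mathcal B}=\mathcal B\cup\{s=3,\ X\ge0\}$. The *holding point* is $\boldsymbol o=(0,2)$.

On $\mathcal B$ define $V=\psi-\delta_0+\beta_0$. On $\Omega_b\cup\Sigma_b$ define the continuous function
$$W_b=\psi+2\pi+\eta(b)+\begin{cases}\delta_b-\beta_b,& s\ge R,\\ \eta(b)-\eta(m),& s\le R.\end{cases}\tag{5}$$
In particular, $W_0=(\psi+\delta_0)+(2\pi-\beta_0)>\pi$ on $\Omega_0$.

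Outside $\mathcal D$, write $(X,Y-1)=\sigma(\sin\gamma,-\cos\gamma)$ with $\gamma\in(0,2\pi)$. Put $\ell=\sqrt{\sigma^2-1}$ and $\alpha=\gamma-\arctan\ell\ge0$. Then
$$X=\sin\alpha+\ell\cos\alpha,\qquad s^2=5+\ell^2-4\cos\alpha+4\ell\sin\alpha.\tag{6}$$

The only result we use without proof is the classical shortest-path synthesis [2], [3]; see also [1, Sec. III-A]. From $\boldsymbol z\notin\mathcal D$, a shortest path uses $u=1$ for time $\alpha$ and then $u=0$ for time $\ell$, and it stays outside $\mathcal D$. From $\boldsymbol z\in\mathcal D$, it uses $u=-1$ until it reaches $\Sigma_0$, and then $u=1$. Call this feedback $u^*$. Thus
$$T=\alpha+\ell=\gamma+\eta(\ell)\ \text{ on }\mathcal Z\setminus\mathcal D,\qquad T=W_0\ \text{ on }\mathcal D.\tag{7}$$
The restriction of $T$ to $\mathcal Z\setminus\mathcal D$ is continuous.

The *evasive feedback* $u^e$ equals $0$ on the negative $X$-axis and $-1$ elsewhere. Under it, $s$ stays constant and $\psi$ decreases at unit rate until the target is directly behind, after which the robot flies straight on. This motion avoids the target, has $X<0$ for $t\ge\pi/2$, and tends to infinity.

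**Lemma 1** (Monotonicity). *Let $b\in[0,1)$, and consider trajectories in $\mathcal Z$.*

1) *While $\boldsymbol z\in\Omega_b$, the quantity $t+W_b$ is nondecreasing, and it is constant under $u^e$. A trajectory can leave $\Omega_b$ only through $\Sigma_b$, where $W_b=T$. Under $u^e$ it never enters $\Omega_b$ from outside.*
2) *While $\boldsymbol z\in\mathcal B$, the quantity $t+V$ is nonincreasing. If $\boldsymbol z(0)\in\mathcal B$ and $\boldsymbol z(t')\notin\mathcal B$, there is $t''\le t'$ with $\boldsymbol z(t'')\in\mathcal D$ and $\boldsymbol z([0,t''])\subset\Omega_0$.*
3) *If $0\le b'<b$, then $W_{b'}<W_b$ on $\Omega_{b'}$. If $b>0$, then $T<W_b$ on $\mathcal D_b$.*
4) *The maximum $\Lambda(b)$ of $W_b$ on $\Omega_b$ is attained at $(m_b,0)\in\mathcal B$, where*
$$m_b^2=\tfrac19\big(4-3b^2+4\sqrt{1+3b^2}\big).$$
*The function $\Lambda$ is continuous and strictly increasing, and $\Lambda(0)=\lambda$.*

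*Proof:* For fixed $s$, let $q(x)=(s-\cos x)/\sin x$. Since $q'(x)=(1-s\cos x)/\sin^2x$, the function $q$ is positive and decreasing on $(0,\arctan m]$, with $q(\arctan m)=m$. Let $A=s\sin\delta_b=R\sin\beta_b$. Differentiating the two angles gives
$$\partial_s(\delta_b-\beta_b)=-\frac{q(\delta_b)}{s},\qquad \partial_R(\delta_b-\beta_b)=\frac{3R^2+s^2-4}{4RA}>0.\tag{8}$$
Moreover, $\delta_b\le\arctan m$ exactly when $s\ge R$, and $\frac{d}{ds}\eta(m)=m/s$. Hence $W_b$ is $C^1$ on $\Omega_b$, with
$$\partial_sW_b=-q(\chi)/s,\qquad \chi=\min\{\delta_b,\arctan m\}.$$

**Part 1.** By (4),
$$\frac{d}{dt}(t+W_b)=\frac{1+u}{s}\big[s-\cos\psi+q(\chi)\sin\psi\big].$$
The bracket is positive if $\psi\ge0$. If $\psi<0$, it equals $\sin|\psi|\,(q(|\psi|)-q(\chi))$, which is nonnegative because $|\psi|\le\chi$. Under $u^e$, either $u=-1$ or $\psi=-\arctan m=-\chi$, so the derivative vanishes.

A first exit from $\Omega_b$ occurs on $\Sigma_b$ or at a point with $s=2+R$ and $\psi>0$. The latter is impossible, since $s$ is nonincreasing while $\psi>0$. On $\Sigma_b$ we have $s\ge R$, $\ell=b$ and $\gamma=2\pi-\beta_b$, so $W_b=T$ by (5) and (7).

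The complement of $\Omega_b$ is $\{s\ge2+R\}\cup\{X\le0,\ \sigma\ge R\}$. Both sets are forward invariant under $u^e$, by (4).

**Part 2.** In $\mathcal B$ we have $\psi\ge\delta_0>0$, so
$$\frac{d}{dt}(t+V)=\frac{(1+u)\sin\psi}{s}\big(q(\psi)-q(\delta_0)\big)\le0.$$
Let $t_1=\inf\{t:\boldsymbol z(t)\notin\mathcal B\}$. On $[0,t_1]$ we have $s\le s(0)<3$ and $\psi\ge\delta_0$. Thus $\boldsymbol z(t_1)\in\mathcal B$ and $t_1<t'$. Since $\Omega_0$ is open in $\mathcal Z$, any $t''>t_1$ close enough to $t_1$ with $\boldsymbol z(t'')\notin\mathcal B$ has the required properties.

**Part 3.** By (8) and the monotonicity of $\eta$, both branches of (5) increase strictly with $b$, and they agree at $R=s$. This proves the first claim. If $b>0$ and $\boldsymbol z\in\mathcal D_b$, then $\boldsymbol z\in\mathcal D_{b'}$ for some $b'\in[0,b)$. By Part 1, following $u^e$ to $\Sigma_{b'}$ and then $u^*$ takes time $W_{b'}(\boldsymbol z)$. Hence $T\le W_{b'}<W_b$.

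**Part 4.** For fixed $s$, $W_b$ is largest at $\psi=\arctan m$, that is, at $(m,0)$. Along this axis its derivative in $s$ is $(1/m-q(\chi))/s$. This is positive for $s\le R$, since then $q(\chi)=m<1$. For $s\ge R$,
$$q(\delta_b)=\frac{3m^2+b^2}{4A},\qquad 16A^2=8(m^2+b^2)-(m^2-b^2)^2.$$
The derivative therefore has the sign of
$$16A^2-m^2(3m^2+b^2)^2=(1+m^2)\big[8(m^2+b^2)-(3m^2+b^2)^2\big].$$
The bracket is a concave quadratic in $m^2$ with one nonpositive root. Its other root is $m_b^2\in[b^2,1)$, which gives the maximum.

Continuity of $\Lambda$ follows from this formula, and strict monotonicity follows from Part 3. At $(m_0,0)$, the angles $\psi,\delta_0,\beta_0$ are acute, with tangents $2\sqrt2/3$, $4\sqrt2/11$ and $4\sqrt2/7$. This gives $\psi+\delta_0-\beta_0=\arccos\frac{23}{27}$. ∎

For a deadline $d$, define the *timed law*
$$u=\begin{cases}u^e(\boldsymbol z),& t+T(\boldsymbol z)<d,\\ u^*(\boldsymbol z),& t+T(\boldsymbol z)=d.\end{cases}\tag{9}$$
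The idea of flying away until the virtual time matches is that of the high-gain controller in [1].

**Theorem 1** (Attainable Times). *We have*
$$F(\boldsymbol z)=\begin{cases}[T,\infty),&\boldsymbol z\notin\mathcal B,\\ [T,V]\cup[W_0,\infty),&\boldsymbol z\in\mathcal B.\end{cases}$$
*For every $d\in F(\boldsymbol z(0))$, the law (9) first reaches the target at time $d$. On $\mathcal B$,*
$$V<\min\{W_0,\mu\},\qquad \pi<W_0\le\min\{\lambda,T+2\pi\}.\tag{10}$$

*Proof:* Put $\boldsymbol z_0=\boldsymbol z(0)$. Along the evasive trajectory, $f(t)=t+T(\boldsymbol z(t))$ is nondecreasing and unbounded.

**Case 1:** $\boldsymbol z_0\notin\mathcal B$. If $\boldsymbol z_0\notin\Omega_0$, the trajectory avoids $\mathcal D$. If $\boldsymbol z_0\in\mathcal D$, then $f$ is constant up to and including the arrival on $\Sigma_0$, and the trajectory avoids $\mathcal D$ afterwards. In both cases $f$ is continuous, with range $[T(\boldsymbol z_0),\infty)$.

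**Case 2:** $\boldsymbol z_0\in\mathcal B$. The trajectory stays in $\mathcal B$ up to time $t_1=\psi(0)-\delta_0$. At that time $\ell=0$ and $\gamma=\beta_0$, so $f$ has risen continuously to $V(\boldsymbol z_0)$. The trajectory then crosses $\mathcal D$ with $f=W_0(\boldsymbol z_0)$ and continues as in Case 1.

Switching to $u^*$ when $f=d$ gives a first arrival at $d$, because neither phase meets the target earlier. This is the law (9). A first instant with $f=d$ fails to exist only in Case 2 with $d=W_0(\boldsymbol z_0)$. No ambiguity arises there, since $u^e=u^*$ on $\mathcal D$.

Conversely, let a trajectory from $\boldsymbol z_0\in\mathcal B$ first arrive at time $d$. If it stays in $\mathcal B$ on $[0,d)$, then $t\le t+V(\boldsymbol z(t))\le V(\boldsymbol z_0)$ for all $t<d$, so $d\le V(\boldsymbol z_0)$. Otherwise, Lemma 1 gives a time $t''<d$ with
$$d\ge t''+T(\boldsymbol z(t''))=t''+W_0(\boldsymbol z(t''))\ge W_0(\boldsymbol z_0).$$

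For (10), note that $W_0-V=2(\pi+\delta_0-\beta_0)>0$ and $V<\arctan(2\sqrt2)+\pi=\mu$. Also $\delta_0\le\beta_0$ and $\psi\le\tan\psi\le X\le T$, so $W_0\le T+2\pi$. The bounds $\pi<W_0\le\lambda$ were shown above. ∎

*Remark 2:* In the plane, the unattainable interval is known from [6], and $\lambda$ is the known time at which the hole in the reachable set of [2] closes. The proof is included because we need first-arrival times in every dimension, as well as the functions $W_b$ with $b>0$.

### B. The Notice Period

By (6), we have $s^2-9=P(T,\ell)$ outside $\mathcal D$, where
$$P(c,\ell)=\ell^2-4-4\cos(c-\ell)+4\ell\sin(c-\ell).$$

**Lemma 2.**

1) *If $T(\boldsymbol z)<\pi$, then $\boldsymbol z\notin\mathcal D$ and $X>0$.*
2) *For $c\in[2\sqrt2,\pi]$, the function $P(c,\cdot)$ has a unique zero $b(c)$ in $[0,1)$. This zero is continuous and strictly decreasing in $c$, and $b(\pi)=0$.*
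3) *Let $c\in[2\sqrt2,\pi)$. If $T(\boldsymbol z)=c$ and $\ell\ge b(c)$, then $\boldsymbol z\notin\mathcal B$. If $T(\boldsymbol z)\le c$ and $\ell<b(c)$, then $\boldsymbol z\in\mathcal B$.*
4) *We have $T\le\pi$ on $\bar{\mathcal B}$.*

*Proof:* If $\alpha,\ell\ge0$ and $0<\alpha+\ell<\pi$, then
$$\sin\alpha+\ell\cos\alpha>0.\tag{11}$$
This is clear for $\alpha\le\pi/2$. Otherwise the left side exceeds $\sin x-x\cos x>0$, where $x=\pi-\alpha$. Since $T>\pi$ on $\mathcal D$, Part 1 follows.

With $\alpha=c-\ell$, we have
$$\partial_cP=4(\sin\alpha+\ell\cos\alpha),\qquad \partial_\ell P=2\ell(1-2\cos\alpha).$$
For $c\in[2\sqrt2,\pi]$, the function $P(c,\cdot)$ therefore increases strictly on $[0,c-\pi/3]\supset[0,1]$ and decreases on $[c-\pi/3,c]$. Moreover,
$$P(c,0)=-4(1+\cos c)\le0,\qquad P(c,1)\ge1,\qquad P(c,c)=c^2-8\ge0.$$
So $b(c)$ exists, is unique and depends continuously on $c$. We have $P(c,\cdot)<0$ on $[0,b(c))$ and $P(c,\cdot)\ge0$ on $[b(c),c]$. By (11), $P$ increases strictly in $c$ on $[\ell,\pi]$. These facts and Part 1 give Parts 2 and 3.

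On $\bar{\mathcal B}$ we have $X\ge0$, so $\alpha\le\gamma\le\pi$. For such $\alpha$, the expression (6) for $s^2$ increases strictly with $\ell$. If $\ell>\pi-\alpha$, then $s^2-9>P(\pi,\pi-\alpha)\ge0$, which contradicts $s\le3$. ∎

By Lemmas 1 and 2, the function $g(c)=\Lambda(b(c))-c$ is continuous and strictly decreasing on $[2\sqrt2,\pi]$. Its extreme values are
$$\tau_-=g(\pi)=\pi+\arccos\tfrac{23}{27}\approx3.693,\qquad \tau_+=g(2\sqrt2)\approx4.025.$$

**Definition 3** (Notice Period). For a normalized latency $\tau>0$, set
$$c(\tau)=\begin{cases}\pi,&\tau\le\tau_-,\\ g^{-1}(\tau),&\tau_-<\tau<\tau_+,\\ 2\sqrt2,&\tau\ge\tau_+,\end{cases}\qquad h(\tau)=\tau+c(\tau).$$
In physical units, put $H_i=h(\bar\omega_i\tau_i)/\bar\omega_i$. Then $H=\max_iH_i$, as in (1).

### C. Consensus Control Mechanism

Until it has heard from the whole team, a robot should keep its arrival options open. For this purpose we introduce the *holding feedback*
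$$u^h(\boldsymbol z)=\begin{cases}1/2,&\boldsymbol z=\boldsymbol o,\\ -1,&\boldsymbol z\in\bar{\mathcal B}\setminus\{\boldsymbol o\},\\ u^*(\boldsymbol z),&\boldsymbol z\notin\bar{\mathcal B}.\end{cases}\tag{12}$$
The point $\boldsymbol o$ is an equilibrium of (3) for $u=1/2$. There the robot circles its target at distance $2\rho$, and $F(\boldsymbol o)=[\pi,\infty)$.

The *waiting law* for latency $\tau$ is (12) if $\tau\le\tau_-$. If $\tau>\tau_-$, it is (9) with the provisional deadline $\max\{h(\tau),T(\boldsymbol z(0))\}$.

In summary, robot $i$ runs the following **protocol**.

1) At $t=0$, it computes $\mathcal A_i=\mathcal T_i\cap[H_i,\infty)$ from Theorem 1.
2) It transmits $\mathcal A_i$ on its links, and replaces $\mathcal A_i$ by its intersection with every set it receives.
3) On $[0,\tau_i)$, it applies the waiting law for latency $\bar\omega_i\tau_i$.
4) From time $\tau_i$ on, it applies the timed law with deadline $\min\mathcal A_i$.

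Every message is a half-line with at most $N$ open intervals removed. For half-lines, Step 2 is ordinary max-consensus on the left endpoints.

The **scalar protocol** differs only in Step 1. It starts from $\mathcal A_i=[\max\{H_i,U_i\},\infty)$, where $U_i$ is the left endpoint of the unbounded component of $\mathcal T_i$. Each of its messages is a single number.

### D. Convergence and Optimality Analysis

We show that the waiting law preserves every attainable arrival time from $h(\tau)$ on, and that $h(\tau)$ cannot be lowered.

**Theorem 2.** *Let $\tau>0$.*

1) *From every $\boldsymbol z_0\in\mathcal Z$, the waiting law avoids the target on $[0,\tau]$ and gives*
$$F(\boldsymbol z_0)\cap[h(\tau),\infty)\subset\tau+F(\boldsymbol z(\tau)).\tag{13}$$
2) *For every $h'<h(\tau)$ sufficiently close to $h(\tau)$, there is a state $\boldsymbol z_0$ with $[h',\infty)\subset F(\boldsymbol z_0)$ such that no trajectory $\boldsymbol z:[0,\tau]\to\mathcal Z$ from $\boldsymbol z_0$ satisfies*
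$$[h',\infty)\subset\tau+F(\boldsymbol z(\tau)).\tag{14}$$

*Proof of Part 1:*

**Case 1:** $\tau\le\tau_-$. We first describe the motion under (12). From $\boldsymbol z_0\notin\bar{\mathcal B}$, the robot follows a shortest path until it meets $\bar{\mathcal B}$. This happens before arrival, since the last part of the path has $T<\pi$ and $s<3$, and so lies in $\mathcal B$ by Lemma 2.

An initial passage through $\mathcal D$, if there is one, ends at a point with $X<0$. The rest of the path lies in $\mathcal Z\setminus\mathcal D$, in which $\mathcal B$ is relatively open. The first contact with $\bar{\mathcal B}$ therefore has $s=3$. By (4), the state then moves along $s=3$ to $\boldsymbol o$ and stays there.

From $\boldsymbol z_0\in\mathcal B$, the state remains in $\mathcal B$ up to time $t_1=\psi(0)-\delta_0$. It then enters $\mathcal D$ with $t+T=W_0(\boldsymbol z_0)$ and continues as above. In all cases the target is avoided, and $\mathcal B$ is never entered from outside.

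Now let $d\in F(\boldsymbol z_0)$ with $d\ge\tau+\pi$. There are three possibilities.

- *$\boldsymbol z(\tau)\in\bar{\mathcal B}\setminus\mathcal B$.* Then $F(\boldsymbol z(\tau))\supset[\pi,\infty)$ by Theorem 1 and Lemma 2.

- *$\boldsymbol z(\tau)\in\mathcal B$.* Then the state has stayed in $\mathcal B$ with $u=-1$, so $t+V$ and $t+W_0$ are unchanged. Hence $d-\tau$ is not in the gap of $F(\boldsymbol z(\tau))$. Also $d-\tau\ge\pi\ge T(\boldsymbol z(\tau))$.

- *$\boldsymbol z(\tau)\notin\bar{\mathcal B}$.* Then $F(\boldsymbol z(\tau))$ is a half-line. If $\boldsymbol z_0\notin\mathcal B$, we have $\tau+T(\boldsymbol z(\tau))=T(\boldsymbol z_0)\le d$. If $\boldsymbol z_0\in\mathcal B$, then $t_1<\tau$, and therefore
$$V(\boldsymbol z_0)=t_1+\beta_0<\tau+\pi\le d.$$
Theorem 1 then forces $d\ge W_0(\boldsymbol z_0)=\tau+T(\boldsymbol z(\tau))$.

In each case $d-\tau\in F(\boldsymbol z(\tau))$.

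**Case 2:** $\tau>\tau_-$. Put $c=c(\tau)<\pi$, $b=b(c)>0$ and $h=\tau+c$. Since $\tau\ge g(c)$, we have $h\ge\Lambda(b)>\lambda$. By Theorem 1, the left side of (13) is $[d,\infty)$, where $d=\max\{h,T(\boldsymbol z_0)\}$ is the provisional deadline. Let $t_s$ be the first time at which $t+T=d$.

We claim that $\boldsymbol z(t_s)\notin\mathcal D_b$. Otherwise, by Lemma 1, the trajectory has stayed in $\Omega_b$ on $[0,t_s]$, and
$$d=t_s+T(\boldsymbol z(t_s))<t_s+W_b(\boldsymbol z(t_s))=W_b(\boldsymbol z_0)\le\Lambda(b)\le h,$$
which is a contradiction.

Next, $t_s\le\tau$. Otherwise $d=h$ and the robot is still evading at time $\tau>\pi/2$. Then $X(\tau)<0$, and Lemma 2 gives $\tau+T(\boldsymbol z(\tau))\ge\tau+\pi>d$, again a contradiction.

From $t_s$ on, the robot thus follows a shortest path outside $\mathcal D$ whose straight part has length $\ell_s\ge b$. At time $d-c\ge\tau$, its state has $T=c$ and $\ell=\min\{\ell_s,c\}\ge b$. By Lemma 2, this state is outside $\mathcal B$. A trajectory cannot leave $\mathcal B$ without visiting $\mathcal D$, so $\boldsymbol z(\tau)\notin\mathcal B$ as well. Therefore $\tau+F(\boldsymbol z(\tau))=[d,\infty)$. The target is first reached at $d>\tau$.

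*Proof of Part 2:* Put $c'=h'-\tau$, and take $h'$ close enough to $h(\tau)$ that $0<c'<\pi$. Every state in $\mathcal B$ has a nonempty gap whose right endpoint exceeds $\pi$. Hence (14) implies
$$T(\boldsymbol z(\tau))\le c',\qquad \boldsymbol z(\tau)\notin\mathcal B.\tag{15}$$

**Case 1:** $\tau\ge\tau_+$. Take $\boldsymbol z_0=(h',0)$. Since $h'>2\sqrt2$, we have $F(\boldsymbol z_0)=[h',\infty)$. Arrival at $h'$ requires straight motion, so (14) forces $\boldsymbol z(\tau)=(c',0)$. This point lies in $\mathcal B$ because $c'<2\sqrt2$, which contradicts (15).

**Case 2:** $\tau<\tau_+$. We may assume that $h'>\pi$ and $2\sqrt2\le c'<c(\tau)$. Put $b=b(c')>0$. From $g(c')>g(c(\tau))\ge\tau$ we obtain $h'<\Lambda(b)$. We choose $\boldsymbol z_0\in\mathcal B$ with
$$W_0(\boldsymbol z_0)\le h'<W_b(\boldsymbol z_0).\tag{16}$$
If $h'\ge\lambda$, take $\boldsymbol z_0=(m_b,0)$. If $h'<\lambda$, note that $\mathcal B$ is connected, that $W_0$ attains $\lambda$ on it, and that $W_0\to\pi$ along $\psi=\delta_0$ as $s\to3$. Some $\boldsymbol z_0\in\mathcal B$ therefore has $W_0(\boldsymbol z_0)=h'$, and Part 3 of Lemma 1 gives (16). In both cases $[h',\infty)\subset F(\boldsymbol z_0)$.

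Suppose that (15) holds. By Lemma 2, $\ell\ge b$ at time $\tau$, that is, $\sigma(\tau)\ge R$. Since the trajectory has left $\mathcal B$, it has visited $\mathcal D$, where $\sigma<R$. At the first later time with $\sigma=R$ we have $X\le0$, because $\sigma$ cannot increase while $X>0$.

The trajectory has thus left $\Omega_b$ by time $\tau$. If $t_0\le\tau$ is its first exit time, Lemma 1 gives
$$W_b(\boldsymbol z_0)\le t_0+T(\boldsymbol z(t_0))\le\tau+T(\boldsymbol z(\tau))\le h'.$$
This contradicts (16). ∎

*Remark 3:* The analysis of (12) did not use the bound $\tau\le\tau_-$. This one time-invariant feedback therefore preserves, at every time $t$, all initially attainable arrival times in $[t+\pi,\infty)$.

We can now prove the main result.

**Theorem 3** (Sharp Threshold for Optimal Arrival). *Let $n\ge2$ and $N\ge2$, let Assumption 1 hold, and let $H$ be given by (1).*

1) *From every initial state, the protocol solves Problem 1 with*
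$$t_f=\min\big(\mathcal T\cap[H,\infty)\big).$$
*In particular, $t_f=t^*$ whenever $t^*\ge H$.*
2) *Suppose the latencies are tight, and let $H'<H$. For every distributed law, there is an initial state with $t^*=T_{\max}\ge H'$ from which the law does not solve Problem 1 with $t_f=t^*$.*

*Proof:* By Assumption 1, at time $\tau_i$ robot $i$ holds the intersection of all initial sets, which is $\mathcal T\cap[H,\infty)$. This set is closed and nonempty by Theorem 1, so all robots select the same deadline $t_f$.

Since $t_f\in\mathcal T_i\cap[H_i,\infty)$, Theorem 2 shows that robot $i$ has avoided its target up to $\tau_i$ and can still attain $t_f$. By Theorem 1, the timed law brings it to the target for the first time at $t_f$. This proves Part 1.

For Part 2, choose $i$ with $H_i=H$, and choose $j\ne i$ from which no chain reaches $i$ before $\tau_i$. It suffices to treat $H'$ close to $H$. We may thus assume that $H'>\tau_i$, that $H'>\pi/\omega_{\min}$, and that Part 2 of Theorem 2 applies with $\tau=\bar\omega_i\tau_i$ and $h'=\bar\omega_iH'$.

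Start robot $i$ at the state $\boldsymbol z_0$ given there. Start each robot $k\ne i,j$ at its holding point, so that $\mathcal T_k=[\pi/\bar\omega_k,\infty)$. For a parameter $d\ge H'$, start robot $j$ heading directly at its target from distance $v_jd$. Every robot can arrive at $d$, and robot $j$ cannot arrive earlier. Hence $t^*=T_{\max}=d$.

We now use an indistinguishability argument, as is standard in distributed computing [14]. The motion of robot $i$ on $[0,\tau_i]$ is the same for all $d$. If the law solved Problem 1 with $t_f=d$ for every $d\ge H'$, this one motion would avoid the target and satisfy (14). Theorem 2 excludes this. ∎

**Corollary 1.** *Under Assumption 1, the following hold.*

1) *The scalar protocol solves Problem 1 from every initial state, with $t_f=\max\{H,\max_iU_i\}$. It arrives at $t^*$ whenever $t^*\ge\max\{H,\mu/\omega_{\min}\}$.*
2) *Both protocols arrive at $t_f=t^*=T_{\max}$ whenever*
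$$T_{\max}\ge\max\{H,\lambda/\omega_{\min}\}.\tag{17}$$
*For tight latencies, no distributed law guarantees this with a smaller right-hand side.*
3) *From every initial state, both protocols satisfy $t_f-t^*\le\max\{H,2\pi/\omega_{\min}\}$. For tight latencies, every distributed law that solves Problem 1 from all initial states has $\sup(t_f-t^*)\ge2\pi/\omega_{\min}$. In that case, both protocols minimize the worst-case excess time if $H\le2\pi/\omega_{\min}$.*

*Proof:* **Part 1.** The initial half-line of robot $i$ lies in $\mathcal T_i\cap[H_i,\infty)$, so the proof of Theorem 3 gives the stated $t_f$. If $t^*\ge\mu/\omega_{\min}$, then by (10) the time $t^*$ lies in the unbounded component of every $\mathcal T_i$. If also $t^*\ge H$, then $t_f\le t^*$, and hence $t_f=t^*$.

The scalar protocol never arrives earlier than the interval-valued one. It therefore suffices to prove the remaining upper bounds for the scalar protocol.

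**Part 2.** By (10), $T_i\le U_i\le\max\{T_i,\lambda/\bar\omega_i\}$, so (17) gives $t_f=T_{\max}$. A right-hand side below $H$ is excluded by Theorem 3. To exclude one below $\lambda/\omega_{\min}$, start a robot with $\bar\omega_i=\omega_{\min}$ at $(m_0,0)$. Let all other robots head directly at their targets, with a common minimum time slightly below $\lambda/\omega_{\min}$. Then $T_{\max}\notin\mathcal T_i$.

**Part 3.** By (10), $U_i\le T_i+2\pi/\bar\omega_i\le t^*+2\pi/\omega_{\min}$, which gives the upper bound.

For the lower bound, let all robots head directly at their targets with minimum time $t^*=\varepsilon/\omega_{\min}$. Consider a robot $i$ with $\bar\omega_i=\omega_{\min}$, and a robot $j$ from which no chain reaches $i$ before $\tau_i$. Robot $i$ cannot arrive by time $\tau_i$, because it would move in the same way if $j$ started with $T_j>\tau_i$.

As $\varepsilon\to0$, we have $V(\varepsilon,0)\to0$ and $W_0(\varepsilon,0)\to2\pi$. For small $\varepsilon$, Theorem 1 therefore gives
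$$t_f-t^*\ge\frac{W_0(\varepsilon,0)-\varepsilon}{\omega_{\min}}\longrightarrow\frac{2\pi}{\omega_{\min}}.\qquad∎$$

Finally, consider undelayed communication, as in the analysis of [1]. We call the links *instantaneous* if any finite number of exchanges takes no time. Let robot $i$ start with $d_i=T_i$ and repeat
$$d_i\leftarrow\min\Big\{t\in\mathcal T_i:\ t\ge\max_{j\in\mathcal N_i\cup\{i\}}d_j\Big\},\tag{18}$$
transmitting $d_i$ initially and after each change.

**Theorem 4** (Instantaneous Links). *On a connected undirected graph, (18) terminates after at most $2N^2$ changes, with $d_i=t^*$ for all $i$. If the links are instantaneous, the timed law with deadline $d_i$ therefore solves Problem 1 with $t_f=t^*$ from every initial state. No knowledge of $N$ or of the graph is needed.*

*Proof:* Each $d_i$ is nondecreasing and belongs to $\mathcal T_i$. Since $t^*$ belongs to every $\mathcal T_i$, induction gives $d_i\le t^*$. Each value of $d_i$ is a left endpoint of a component of some $\mathcal T_j$, and there are at most $2N$ such endpoints. So there are at most $2N^2$ changes.

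At termination, neighbors have equal values. By connectivity there is one common value. It lies in $\mathcal T$ and is at most $t^*$, so it equals $t^*$. Theorem 1 completes the proof. ∎

## IV. Worked Examples

The values below are evaluated from the formulas of Section III.

**Example 1** (An optimum above $T_{\max}$). Two robots with $v_i=\bar\omega_i=1$ head directly at their targets from distances $r_1=4$ and $r_2=1$. The hypothesis of [1, Theorem 3] reads
$$4\ge\Big(\frac42-\frac12-2\arctan1\Big)+2,$$
and it holds. However, $V(1,0)\approx1.021$ and $W_0(1,0)\approx6.833$, so Problem 1 has no solution with $t_f=T_{\max}=4$. That theorem therefore needs a further hypothesis; its proof assumes that a robot stays outside the turning disk while it catches up.

Here $t^*=W_0(1,0)$. With a link delay $\Delta>0$, both protocols arrive exactly at $t^*$ for every $\Delta\le t^*-\pi\approx3.69$.

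**Example 2** (A ring of fifty robots). Take $N=50$, a ring graph and $\bar\omega_i\in[1,2]$ rad/s, as in the second simulation of [1]. Add a delay of $10$ ms per link. Then $\tau_i=0.25$ s and $H\le0.25+\pi<3.40$ s.

For arbitrary speeds and initial poses, the interval-valued protocol is exactly optimal whenever $t^*\ge3.40$ s. The scalar protocol is exactly optimal whenever $t^*\ge4.38$ s. Both arrive at $T_{\max}$ whenever $T_{\max}\ge6.84$ s.

## V. Conclusion and Future Work

For constant-speed robots with bounded curvature and known, tight latencies, we have determined the exact threshold above which a deterministic distributed law can always match the centralized minimum arrival time. Beyond its latency, a robot needs a notice period of $\pi/\bar\omega_i$ when the latency is short and $2\sqrt2/\bar\omega_i$ when it is long, with an explicit transition between the two. Below the threshold, the same law still achieves simultaneous arrival, with a bounded excess time.

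The analysis assumes exact state information and a common starting time, and it does not address collisions or disturbances. It also leaves open whether messages of size independent of $N$ can attain the threshold $H$ when $H<\mu/\omega_{\min}$. Another natural question is the corresponding threshold for prescribed terminal headings.

## References

[1] Z. Xiao, Y. Lu, W. Yao, M. Liu, and Y. Wang, "Simultaneous arrival control for distributed multi-robot systems with curvature and constant-speed constraints," arXiv:2607.14781, 2026.

[2] E. J. Cockayne and G. W. C. Hall, "Plane motion of a particle subject to curvature constraints," *SIAM J. Control*, vol. 13, no. 1, pp. 197–220, 1975.

[3] J.-D. Boissonnat and X.-N. Bui, "Accessibility region for a car that only moves forwards along optimal paths," INRIA Research Report 2181, 1994.

[4] J. Bae, J. H. Bai, B.-Y. Lee, J.-Y. Lee, and C.-H. Lee, "On the reachability of 3-dimensional paths with a prescribed curvature bound," arXiv:2403.18707, 2024.

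[5] Y. Meyer, P. Isaiah, and T. Shima, "On Dubins paths to intercept a moving target," *Automatica*, vol. 53, pp. 256–263, 2015.

[6] Y. Ding, B. Xin, and J. Chen, "Curvature-constrained path elongation with expected length for Dubins vehicle," *Automatica*, vol. 108, 108495, 2019.

[7] Z. Chen, K. Wang, and Y. Lu, "Elongation of curvature-bounded path," arXiv:2109.02125, 2021.

[8] T. W. McLain and R. W. Beard, "Coordination variables, coordination functions, and cooperative timing missions," *J. Guidance, Control, and Dynamics*, vol. 28, no. 1, pp. 150–161, 2005.

[9] D. Tran, D. Casbeer, and D. Milutinović, "Synthesizing simultaneous arrival from single agent time optimal controllers," in *Proc. American Control Conf.*, 2021, pp. 3902–3907.

[10] B. Zadka, T. Tripathy, R. Tsalik, and T. Shima, "A max-consensus cyclic pursuit based guidance law for simultaneous target interception," in *Proc. European Control Conf.*, 2020, pp. 662–667.

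[11] K. P. Singh, A. K. Rao, and T. Tripathy, "Finite time max-consensus for simultaneous target interception in switching graph topologies," *IEEE Trans. Control of Network Systems*, 2025.

[12] N. Ryzhov Rando, J. Bautista Villar, W. Yao, and H. Garcia de Marina, "Steering to arrive on time: Time-aware guiding vector fields," arXiv:2612.42298.

[13] G. Notarstefano and F. Bullo, "Distributed consensus on enclosing shapes and minimum time rendezvous," in *Proc. IEEE Conf. Decision and Control*, 2006.

[14] N. A. Lynch, *Distributed Algorithms*. Morgan Kaufmann, 1996.
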